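# Grokking Beyond the Equivalent Kernel Limit: A Parisi Formula for Two Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive kernel approach describes Grokking as a first order phase transition in the posterior of a two layer network. Its analytic solution uses the equivalent kernel (EK) limit, which replaces the training set by the data distribution and so erases the gap between train and test error. We remove this approximation. We assume Gaussian inputs, a teacher depending on finitely many directions, a bounded smooth activation and mean-field scaling. We compute the free energy of the posterior when the sample size $n$ is any fixed multiple of the dimension $d$. The answer is a Parisi-type variational formula. It holds at every temperature, for fixed width and for width growing at any rate, and assumes neither replica symmetry nor a prior matched to the teacher. At growing width it determines the training error and, if the labels carry Gaussian noise, the test error. We also bound the mean squared error of the EK predictor by $O(d/n)$. For an erf student and a pure cubic teacher, we show that the first order transition and its mixed phase persist once $n/d$ exceeds an explicit constant.

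## 1 Introduction

A network that Groks passes abruptly from poor to good test performance (Power et al., 2022). Rubin, Seroussi and Ringel (2024), henceforth RSR, proposed an equilibrium explanation. Each neuron of a wide network feels an effective action, and Grokking starts when a second minimum of this action, aligned with the teacher, becomes degenerate with the first. The network then enters a mixed phase in which some neurons are specialized and the others are not.

To solve their equations, RSR replace sums over the training set by integrals. As they note, this EK limit hides every effect that separates training data from test data. It also leaves open their conjecture that $n\propto d$ samples suffice. The difficulty with a finite training set is that the action becomes a random non-convex function on $\mathbb R^d$, whose coefficients are fitted to the same randomness. In other words, it becomes a self-consistent spin glass.

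In this work we solve that model for $n/d\to\alpha\in(0,\infty)$, with Gaussian inputs, a bounded smooth activation and the scaling of Section 2.2. We prove the following.

- A Parisi formula holds for any fixed number of orthonormal weight vectors coupled to the data through a bounded smooth potential (Theorem I).
- It gives the free energy of the network at every $\alpha$, temperature and width, as well as the global minimum of the regularized training loss (Theorem II).
- At growing width it gives the training error and, for noisy labels, the test error. Both are continuous in the hyperparameters (Theorem III).
- At infinite width the EK predictor is accurate to $O(1/\alpha)$ in mean square. Hence, in our scaling, the teacher of RSR is learned from $O(d)$ samples (Theorem IV).
- For an erf student, a pure cubic teacher and $\alpha$ above an explicit constant, learning starts at a first order transition. It produces a jump at large fixed width and a mixed phase at infinite width (Theorem V).

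**Prior works.** Replica formulas for one weight vector go back to Gardner (1988) and, with full replica symmetry breaking, to Györgyi and Reimann (2000). They were proved in convex settings (Shcherbina and Tirozzi, 2003). Networks of fixed width were solved when the prior and likelihood match the teacher (Aubin et al., 2018). Xie (2026) recently proved a non-convex spherical perceptron formula to locate the injectivity threshold of a ReLU layer. That proof also compares nearby dimensions and tunes auxiliary fields. It is the closest earlier work, and we claim no novelty for a single weight vector. For several vectors, Montanari and Zhou (2024) conjectured a zero temperature formula of this type.

Wide networks on finite data have been treated by non-rigorous methods (Montanari and Urbani, 2025; Barbier et al., 2025; Göring et al., 2025). Rigorous work on the mean-field Langevin equilibrium includes nearly linear sample complexity bounds (Mousavi-Hosseini et al., 2025) and a description of the learned features (Shang et al., 2026). Our aim is the exact limit at fixed $n/d$.

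Our upper bound adapts the contact point method of Mourrat (2021, 2023), and our lower bound follows the scheme of Aizenman, Sims and Starr (2003). Chen, Issa and Mourrat (2026) match bounds of these two kinds for multi-species Ising models. Both of our bounds use Panchenko's ultrametricity and synchronization theorems. The comparison between widths follows Nitanda (2024).

## 2 Models

### 2.1 Teacher and student

Inputs $x=(z,x^\perp)\in\mathbb R^k\times\mathbb R^d$ are standard Gaussian, with $k$ fixed. Labels are
$$y=g(z)+\tau\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1),\quad \tau\ge0,\quad \mathbb E g^4<\infty ,$$
with $\varepsilon$ independent of $x$. The prior below is rotation invariant, so placing the teacher in the first $k$ coordinates loses nothing. We draw $n$ independent samples, with $n/d\to\alpha$ as $d\to\infty$. The student is
$$f(x)=\frac1N\sum_{i=1}^N a_i\,\phi(w_i\cdot x),$$
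where $\phi\in C^2$ and $\phi,\phi',\phi''$ are bounded. RSR take $\phi=\mathrm{erf}$, $k=1$ and $g=z+\epsilon H_3(z)$, with $H_3(z)=z^3-3z$.

### 2.2 Training the model

Let $\pi$ be the law of independent $a\sim\mathcal N(0,\sigma_a^2/d)$ and $w\sim\mathcal N(0,\sigma_w^2I/d)$. The equilibrium of Langevin training with weight decay is the posterior
$$\frac1{Z_N}\exp\Big(-N\sum_{\mu=1}^n\ell\big(z_\mu,y_\mu,f(x_\mu)\big)\Big)\,d\pi^{\otimes N},\qquad \ell=\frac\beta2(y-f)^2. \tag{1}$$
The parameters $\beta,\sigma_a,\sigma_w>0$ are fixed.

At infinite width the network is $f_\rho(x)=\int a\phi(w\cdot x)\,d\rho$. The equilibrium $\rho^*$ is the unique minimizer of the convex functional
$$\mathcal G(\rho)=\sum_\mu\ell\big(z_\mu,y_\mu,f_\rho(x_\mu)\big)+\mathrm{KL}(\rho\|\pi).$$
Writing $f^*=f_{\rho^*}$, it is characterized by
$$d\rho^*\propto\exp\Big(a\sum_\mu t_\mu\phi(w\cdot x_\mu)\Big)d\pi,\qquad t_\mu=\beta\big(y_\mu-f^*(x_\mu)\big). \tag{2}$$
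Integrating out $a$ gives exactly the action and self-consistency equations of RSR before their EK approximation. Their noise is $\sigma^2=1/(\beta N)$, and their readout variance parameter is $\sigma_a^2/(Nd)$.

### 2.3 Derivation overview

#### 2.3.1 The Parisi functional

Let $\omega$ be a random variable. A potential $U(\omega,h)$, $h\in\mathbb R^K$, is *admissible* if it is $C^2$ in $h$ and
$$|U|+|\nabla U|+|\nabla^2U|\le L(\omega),\qquad \mathbb EL^2<\infty .$$
A *step path* consists of numbers and symmetric $K\times K$ matrices
$$0=v_0<v_1<\dots<v_{J+1}=1,\qquad 0=q_0\preceq q_1\preceq\dots\preceq q_J\prec q_{J+1}=I .$$
We set $q(v)=q_l$ on $[v_l,v_{l+1})$. Starting from $\Phi_{J+1}=U(\omega,\cdot)$ and $D_{J+1}=0$, define for $l=J+1,\dots,1$
$$\Phi_{l-1}(h)=\frac1{v_l}\log\mathbb E_{\xi_l}\,e^{v_l\Phi_l(h+\xi_l)},\qquad D_{l-1}=D_l+v_l(q_l-q_{l-1}),$$
where $\xi_l\sim\mathcal N(0,q_l-q_{l-1})$. Put
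$$V_U(q)=\mathbb E_\omega\Phi_0(0),\qquad S(q)=\frac12\log\det D_J+\sum_{l=1}^J\frac1{2v_l}\log\frac{\det D_{l-1}}{\det D_l},$$
$$\mathcal P_\alpha(U)=\inf_q\big\{\alpha V_U(q)+S(q)\big\}. \tag{3}$$
The infimum is over all step paths, and $S$ is the matrix form of the Crisanti–Sommers entropy.

#### 2.3.2 From the functional to the network

Once the readouts, teacher overlaps and Gram matrix of the neurons are fixed, only an orthonormal frame remains. Adding a sample changes the free energy of this frame by $V_U(p)$, where $p$ is its overlap path.

For the upper bound, we tune auxiliary fields until $p$ dominates a given trial path. For the lower bound, we observe that removing a dimension amounts to adding a sample whose pre-activations are pinned at zero. This identifies the cost of a dimension with $S(p)$ and avoids any analysis of cavity fields.

Convexity of the loss in $f$ then lets the width grow, uniformly in $d$. The test error comes from one further observation. Adding a sample moves the prediction towards its label but never past it, so the signs of the training residuals reveal the distribution of test predictions.

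## 3 Results

**Scaling setup and effective interaction.** Let $b=\alpha\beta$. The effective interaction of RSR is $u=b^2\sigma_a^2$, and the EK limit is $\alpha\to\infty$ at fixed $b$. Limits of random quantities are in probability.

### 3.1 The exact solution

**Theorem I. Parisi formula for frames.** *Fix $K\ge1$ and an admissible $U$. Let $\omega_\mu$ be i.i.d. copies of $\omega$, independent of i.i.d. $x_\mu\sim\mathcal N(0,I_d)$. Let $dW$ be the uniform probability measure on $\{W\in\mathbb R^{d\times K}:W^TW=I\}$. If $n/d\to\alpha$, then*
$$\frac1d\log\int\exp\Big(\sum_{\mu=1}^nU(\omega_\mu,W^Tx_\mu)\Big)dW\longrightarrow\mathcal P_\alpha(U).$$

Write $w_i=(m_i,w_i^\perp)$ and $\Sigma_{ij}=w_i^\perp\cdot w_j^\perp$. The order parameter of the network is $\theta=(a,m,\Sigma)$. With $\omega=(z,y)$ and $h\in\mathbb R^N$, define
$$f_\theta(z,h)=\frac1N\sum_ia_i\phi\big(m_i\cdot z+(\Sigma^{1/2}h)_i\big),\qquad U_\theta(\omega,h)=-N\ell\big(z,y,f_\theta(z,h)\big),$$
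$$I(\theta)=\frac{|a|^2}{2\sigma_a^2}+\frac{|m|^2+\operatorname{tr}\Sigma}{2\sigma_w^2}-\frac12\log\det\frac{\Sigma}{\sigma_w^2}-\frac N2,$$
$$\mathcal F_N=\frac1N\max_\theta\big\{\mathcal P_\alpha(U_\theta)-I(\theta)\big\},\qquad\mathcal F_\infty=\sup_N\mathcal F_N. \tag{4}$$

**Theorem II. Free energy at every width.**

1. *For fixed $N$, $(Nd)^{-1}\log Z_N\to\mathcal F_N$, and the posterior of $\theta$ concentrates on the set of maximizers in (4).*
2. *We have $0\le\mathcal F_\infty-\mathcal F_N\le C/N$ and $-\mathcal G(\rho^*)/d\to\mathcal F_\infty$. If $N\to\infty$ with $d$ at any rate, then $(Nd)^{-1}\log Z_N\to\mathcal F_\infty$.*
3. *The global minimum over all weights of*
$$\mathcal L=\frac\beta{2d}\sum_\mu\big(y_\mu-f(x_\mu)\big)^2+\frac1{2N}\sum_i\Big(\frac{a_i^2}{\sigma_a^2}+\frac{|w_i|^2}{\sigma_w^2}\Big)$$
*converges to $-\lim_{T\downarrow0}T\mathcal F_N$, where $\mathcal F_N$ is evaluated at $(\beta/T,T\sigma_a^2,T\sigma_w^2)$. For growing width, replace $\mathcal F_N$ by $\mathcal F_\infty$.*

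At fixed width the test error $\mathbb E_x(g-f)^2$ is a continuous function of $\theta$, so part 1 determines it whenever all maximizers give the same value. At growing width no such condition is needed, provided the labels are noisy. For smooth compactly supported $\psi(z,y,f)$, let $\mathcal F_\infty(\lambda)$ denote (4) for the loss $\ell+\lambda\psi$.

**Theorem III. Train and test error.** *Let $f$ be $f^*$, or a sample from (1) with $N\to\infty$. The empirical law of $(z_\mu,y_\mu,f(x_\mu))$ converges weakly to the probability measure $\Lambda$ given by*
$$\int\psi\,d\Lambda=-\frac1\alpha\,\mathcal F_\infty'(0).$$
*This derivative always exists, and the training error converges to $\int(y-f)^2d\Lambda$. If $\tau>0$ and $p_\tau$ is the density of $\mathcal N(0,\tau^2)$, then*
$$\mathbb E_x\big(g(z)-f(x)\big)^2\longrightarrow2\int\frac{|y-g(z)|}{p_\tau(y-g(z))}\,\mathbf 1\big\{(y-g(z))(y-f)<0\big\}\,d\Lambda. \tag{5}$$
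*The limiting training error, and for $\tau>0$ the limiting test error, are continuous in $(\alpha,\beta,\sigma_a,\sigma_w)$.*

Thus the test error is a weighted count of the training points at which the network overshoots a noisy label.

### 3.2 Consequences for Grokking

For one neuron write $\theta=(a,m,s)$ with $s=\sqrt\Sigma$. Put $\phi_\theta(z)=a\,\mathbb E_\xi\phi(m\cdot z+s\xi)$, with $\xi$ standard normal. The EK problem is to minimize
$$\mathcal E(p)=\frac b2\,\mathbb E\Big(y-\int\phi_\theta(z)\,dp\Big)^2+\int I(\theta)\,dp$$
over probability measures $p$. All minimizers give the same predictor $f_{\rm EK}=\int\phi_\theta\,dp$.

**Theorem IV. Accuracy of the EK limit.** *Fix $b,\sigma_a,\sigma_w$ and $\tau\ge0$. There is a constant $C$ such that, for all large $\alpha$,*
$$0\le\mathcal F_\infty+\min\mathcal E\le\frac C\alpha,\qquad\limsup_{d\to\infty}\mathbb E\big(f^*(x)-f_{\rm EK}(z)\big)^2\le\frac C\alpha,$$
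*where $x$ is a test input. In particular, let $\phi=\mathrm{erf}$, $k=1$ and $g$ be odd. For every $\delta>0$ there are $\alpha,\beta$ for which the expected test error of $f^*$ is below $\delta$ for all large $d$.*

For a residual $r(z,y)\in L^2$, the single neuron action on a finite training set is
$$\mathcal A_r(\theta)=I(\theta)-\mathcal P_\alpha\big(\beta\,r\,a\,\phi(m\cdot z+sh)\big),$$
which involves only scalar paths. Now take $\phi=\mathrm{erf}$, $k=1$ and $g=H_3$, and vary $u$ through $\sigma_a$. Define
$$u_c=\sup\{u:\min_\theta\mathcal A_y=0\},\qquad u_{\rm EK}=\inf_{m\ne0,\ s>0}\frac{\pi(1+2m^2+2s^2)^3}{8m^6}\,I(0,m,s).$$
In the last expression $\pi$ is the number $3.14\ldots$

**Theorem V. First order phase transition.** *In this setting suppose $\alpha>(6+\tau^2)u_{\rm EK}$. Then $0<u_c\le u_{\rm EK}$, and there are $m_0>0$ and $u_1>u_c$ with the following properties.*

1. *For $u\le u_c$, $\int(a^2+m^2)\,d\rho^*\to0$. The infinitely wide network learns nothing.*
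2. *For $u_c<u<u_1$, there are constants $0<\kappa_-(u)\le\kappa_+(u)$ such that $\rho^*(|m|>m_0)\in[\kappa_-,\kappa_+]$ with probability tending to one. Moreover $\kappa_+(u)\to0$ as $u\downarrow u_c$.*
3. *Every large fixed $N$ has a threshold $u_{c,N}\in[u_c,u_1)$, and $u_{c,N}\to u_c$. Below it, all $a_i$ and $m_i$ tend to zero and the training error tends to $\mathbb Ey^2$. For $u_{c,N}<u<u_1$, with probability tending to one, some $|m_i|$ exceeds $m_0$ and the training error is at most $\mathbb Ey^2-m_0^2/(2bN\sigma_w^2)$.*

Part 2 is the mixed phase. The specialized neurons appear with an overlap of order one, while their fraction grows from zero.

## 4 Discussion

For the cubic teacher, the droplet picture of RSR survives on a training set of size proportional to the dimension. The jump seen at fixed width is replaced at infinite width by coexistence. Theorem III shows that this smoothing is general: with noisy labels, no teacher in our class produces a discontinuous learning curve at growing width.

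The results have several limits. They concern equilibrium, and say nothing about the time needed to reach it. We keep $\beta$ and $\sigma_a$ fixed. The particular scaling path of RSR, with $N\propto d^2$, has $\beta\to0$ and $\sigma_a\to\infty$ at fixed $u$, and is not covered. Modular addition and unbounded activations are also outside our assumptions. Finally, we have not determined where the optimal path in (3) breaks replica symmetry. That is now a question about an explicit functional.

# Supplementary Material

Constants $C$ may change from line to line and never depend on $d$. Brackets $\langle\cdot\rangle$ denote a Gibbs average. Replicas are independent samples from a Gibbs measure.

## A Proof of Theorem I

Adding a sample changes the log partition function by at most $L(\omega)$. Its variance is therefore $O(d)$, by the Efron–Stein inequality, and it suffices to study its mean. For the same reason we may take the number of samples to be Poisson with mean $\alpha d$.

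### A.1 Cascades and overlaps

We use two known results.

**(T1) Ruelle cascades** (Panchenko, 2013, Chapters 2 and 4). Let $(\mathsf w_\gamma)_{\gamma\in\mathbb N^J}$ be the cascade weights with parameters $v_1<\dots<v_J$. Let $\gamma\wedge\gamma'$ be the depth of the last common ancestor of two leaves. Attach independent variables to the nodes, identically distributed at each depth. Let $X_\gamma$ be a fixed function of the variables on the path from the root to $\gamma$, for which the recursion in (a) is finite.

- (a) $\mathbb E\log\sum\mathsf w_\gamma e^{X_\gamma}$ is obtained by applying $X\mapsto v_l^{-1}\log\mathbb E_le^{v_lX}$ for $l=J,\dots,1$, and then averaging over the root. Here $\mathbb E_l$ integrates the variable at depth $l$.
- (b) Two replicas from the weights proportional to $\mathsf w_\gamma e^{X_\gamma}$ satisfy $\mathbb P(\gamma\wedge\gamma'\ge l)=1-v_l$.
- (c) Given the root variables, the variance of $\log\sum\mathsf w_\gamma e^{X_\gamma}$ is bounded in terms of $(v_l)$ alone. Indeed, tilting multiplies the total mass of the unnormalized cascade by a constant, in law.

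**(T2) Synchronization and ultrametricity** (Panchenko, 2018, and 2013, Chapter 2). For a square matrix $R$, consider the finite products $\prod_i e_i^TR^{\circ r}e_i$, where the $e_i$ are rational vectors and $R^{\circ r}$ is an entrywise power. Enumerate them as $C_1,C_2,\dots$. Rescale $C_j$ so that its supremum and Lipschitz constant are at most $4^{-j}$ on matrices with entries in $[-1,1]$.

Let $(R_{ii'})$ be a limit in law of arrays of overlap matrices between replicas, with constant diagonal blocks. Suppose that for all $j,M$ and every bounded function $F$ of the overlaps of the first $M$ replicas,
$$\mathbb E\,F\,C_j(R_{1,M+1})=\frac1M\,\mathbb EF\;\mathbb EC_j(R_{12})+\frac1M\sum_{i=2}^M\mathbb E\,F\,C_j(R_{1i}). \tag{6}$$
Then $(R_{ii'})_{i\ne i'}$ has the law of $(p(v_{ii'}))_{i\ne i'}$ for a nondecreasing path $p$ of symmetric positive semidefinite matrices. Here $(v_{ii'})$ is the overlap array of the continuous Ruelle cascade, whose entries are uniform on $[0,1]$. Step paths give the finite cascades of (T1). We say that the overlaps *converge to $p$*.

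For frames the overlap is $R_{12}=W_1^TW_2$, so $0\preceq p\preceq I$.

**Lemma 1.** *Let $U$ be admissible, or equal to $U_\delta(h)=-|h|^2/(2\delta)$. Then $V_U$ extends $L^1$-continuously to all nondecreasing paths with $0\preceq p\preceq I$. If the overlaps converge to $p$, then for $j$ fresh samples*
$$\mathbb E\log\Big\langle\exp\sum_{i\le j}U(\omega_i,W^Tx_i)\Big\rangle\longrightarrow jV_U(p).$$

*Proof.* Given replicas $W_1,\dots,W_M$, the vectors $W_i^Tx$ are jointly Gaussian with covariances $R_{ii'}$. For fixed $\omega_i$, the bracket is a bounded variable whose moments are expectations of continuous functions of finitely many overlaps. Its law thus depends continuously on the law of the array.

Its logarithm is uniformly integrable. For admissible $U$ it is bounded by $\sum L(\omega_i)$. For $U_\delta$ it lies between $\langle\sum U_\delta\rangle$, which is bounded in $L^2$, and $0$. For a step path, (T1a) gives the value $jV_U(p)$. Finally, step paths are dense in $L^1$, and $L^1$ convergence of paths implies convergence of the arrays $(p(v_{ii'}))$. ∎

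**Lemma 2.** *For admissible $U$, the functional $V_U$ is Lipschitz in $L^1$. If $\int_v^1p\succeq\int_v^1q$ for all $v$, then $V_U(p)\le V_U(q)$.*

*Proof.* First take step paths on a common partition. Tilt the law of each $\xi_l$ by $e^{v_l(\Phi_l-\Phi_{l-1})}$, where $\Phi_l$ is evaluated at $\xi_1+\dots+\xi_l$. Under the tilted expectation $\tilde{\mathbb E}$, the gradients $\nabla\Phi_l$ form a martingale bounded by $L$. Hence $M_l=\mathbb E_\omega\tilde{\mathbb E}\,\nabla\Phi_l^{\otimes2}$ is positive semidefinite, bounded and nondecreasing in $l$.

Gaussian integration by parts shows that the gradient of $V_U$ in the covariance of $\xi_l$ is $\frac12\mathbb E_\omega\tilde{\mathbb E}[\nabla^2\Phi_l+v_l\nabla\Phi_l^{\otimes2}]$. Differentiating the recursion twice gives
$$\tilde{\mathbb E}\big[\nabla^2\Phi_{l+1}+v_{l+1}\nabla\Phi_{l+1}^{\otimes2}\big]=\tilde{\mathbb E}\big[\nabla^2\Phi_l+v_{l+1}\nabla\Phi_l^{\otimes2}\big].$$
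Therefore $\nabla_{q_l}V_U=-\frac12(v_{l+1}-v_l)M_l$, which proves the Lipschitz bound.

With the convention $M_0=0$, the derivative of $V_U$ along the segment from $q$ to $p$ is
$$-\frac12\sum_{l=1}^J\operatorname{tr}\Big[(M_l-M_{l-1})\int_{v_l}^1(p-q)\Big]\le0 .$$
For general paths, take block averages on a fine partition and set the first block to zero. This preserves the integrals in the last display. ∎

### A.2 The enriched model

Let $\nu\le Cd$, let $A=(A_1,\dots,A_J)$ be positive semidefinite $K\times K$ matrices, and let $\eta\in[0,2]^{\mathbb N}$. Define
$$H(W,\gamma)=\sum_{\mu\le\mathrm{Poi}(\nu)}U(\omega_\mu,W^Tx_\mu)+\sqrt d\sum_{l=1}^J\operatorname{tr}\big(W^TY_{\gamma|l}A_l^{1/2}\big)+d^{1/3}\sum_j\eta_jG_j(W,\gamma).$$
The $Y_{\gamma|l}$ are independent standard Gaussian $d\times K$ matrices attached to the nodes. The $G_j$ are independent centered Gaussian fields with covariance $C_j(\tilde R)$, where
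$$\tilde R=\operatorname{diag}\big(W^TW',\ (\gamma\wedge\gamma')/J\big).$$
The function $C_j(\tilde R)$ is a polynomial in $(\gamma\wedge\gamma')/J$ whose coefficients are covariance kernels on frames. So $G_j$ is a sum of independent fields along the path to $\gamma$, and (T1) applies.

Put $Z=\sum_\gamma\mathsf w_\gamma\int e^H\,dW$ and
$$F_d(\nu,A,\eta)=\mathbb E\log Z-4d^{2/3}\sum_j4^{-j}(\eta_j-1)^2 .$$
We also allow $J=0$, meaning no cascade and $\tilde R=W^TW'$.

The fields $G_j$ and the penalty change the free energy by $O(d^{2/3})$. Integration by parts gives $|\partial_{\eta_j}\mathbb E\log Z|\le4d^{2/3}4^{-j}$. Hence every maximizer of $F_d$ in $\eta$ lies in $[\frac12,\frac32]^{\mathbb N}$. Also $\operatorname{Var}\log Z\le Cd$, by (T1c) and the Poisson and Gaussian Poincaré inequalities for the root variables.

**Lemma 3.** *Along a sequence $d\to\infty$, suppose $\eta\in[\frac12,\frac32]^{\mathbb N}$ and $F_d(\nu,A,\eta)\ge\max_{\eta'}F_d(\nu,A,\eta')-C$. Then every limit of the arrays $\tilde R$ satisfies (6).*

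*Proof.* Let $B$ be the derivative of the penalty in $\eta_j$. Changing $\eta_j$ by $\pm e$, with $0<e\le\frac12$, increases $\mathbb E\log Z$ by at most $\pm Be+d^{2/3}e^2+C$. Jensen's inequality and the variance bound give
$$e\,\mathbb E\big\langle|d^{1/3}G_j-B|\big\rangle\le\mathbb E\log\sum_\pm\big\langle \exp\big(\pm e(d^{1/3}G_j-B)\big)\big\rangle\le d^{2/3}e^2+C\sqrt d .$$
Taking $e=d^{-1/12}$ yields $\mathbb E\langle|G_j-Bd^{-1/3}|\rangle\le Cd^{1/4}$. Thus, with $G_j$ evaluated at the first replica,
$$\mathbb E\langle FG_j\rangle-\mathbb E\langle F\rangle\,\mathbb E\langle G_j\rangle=O(d^{1/4}).$$
By integration by parts, the left side is $-Md^{1/3}\eta_j$ times the difference of the two sides of (6). The self-overlap terms cancel because they are constant. ∎

### A.3 Upper bound

Fix a step path $q$ and use the cascade with its parameters $v_l$. Let
$$T_l=I-\int_{v_l}^1q=D_l+v_lq_l,\qquad \mathcal M(\nu)=\sup_{A,\eta}\Big\{F_d(\nu,A,\eta)-\frac d2\sum_l\operatorname{tr}(A_lT_l)\Big\}.$$

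*Step 1: no samples.* Put $E_0=D_0^{-1}$, $E_l=E_{l-1}+v_lA_l$ and $|A|=\sum\operatorname{tr}A_l$. Drop the fields $G_j$, at a cost $O(d^{2/3})$.

A $d\times K$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries can be written $W\Sigma^{1/2}$, with $W$ a uniform frame independent of $\Sigma$. Replace the frame by this matrix, and insert the factor $\exp(-\frac d2\operatorname{tr}((E_J-I)\Sigma))$. The rows decouple, and (T1a) shows that the resulting free energy is exactly
$$\frac d2\Big[-\log\det E_J+\sum_{l=1}^J\frac1{v_l}\log\frac{\det E_l}{\det E_{l-1}}\Big].$$
Given $\Sigma$, this is the frame model with $A_l$ replaced by $\Sigma^{1/2}A_l\Sigma^{1/2}$. The frame free energy is $Cd$-Lipschitz in $A$. Moreover $\mathbb E\Sigma=I$ and $\mathbb E\|\Sigma-I\|^2=O(1/d)$. By Jensen's inequality in $\Sigma$, the display is therefore at least the frame free energy minus $\frac d2\operatorname{tr}(E_J-I)+C\sqrt d\,|A|$.

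Summation by parts gives
$$\sum_l\operatorname{tr}(A_lT_l)=\operatorname{tr}(E_Jq_J)+\sum_l\frac1{v_l}\big[\operatorname{tr}(E_lD_l)-\operatorname{tr}(E_{l-1}D_{l-1})\big].$$
Let $\delta_l=\operatorname{tr}(E_lD_l)-K-\log\det(E_lD_l)$. Then $\delta_l\ge0$ and $\delta_0=0$. Collecting terms,
$$F_d(0,A,\eta)-\frac d2\sum_l\operatorname{tr}(A_lT_l)\le dS(q)-\frac d2\sum_{l=1}^J\Big(\frac1{v_l}-\frac1{v_{l+1}}\Big)\delta_l+C\sqrt d\,|A|+Cd^{2/3}. \tag{7}$$
The sum over $l$ on the right is nonnegative.

Apply (7) also to the path obtained by adding a small multiple of $I$ to $q_1,\dots,q_J$. This shows that, for large $d$ and $\nu\le\alpha d$, the expression defining $\mathcal M(\nu)$ is at most $Cd-cd|A|$ with $c>0$. So the supremum is attained, with $|A|\le C$. Then (7) gives $\mathcal M(0)\le dS(q)+o(d)$.

*Step 2: adding samples.* The function $\mathcal M$ is Lipschitz. Wherever it is differentiable,
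$$\mathcal M'(\nu)=\partial_\nu F_d=\mathbb E\log\big\langle e^{U(\omega,W^Tx)}\big\rangle ,$$
evaluated at a maximizer $(A,\eta)$.

At a maximizer, adding a small multiple of any $B\succeq0$ to $A_l$ cannot increase the objective. By integration by parts, this says that
$$\mathbb E\big\langle\operatorname{tr}(BR_{12})\,\mathbf 1\{\gamma_1\wedge\gamma_2\ge l\}\big\rangle\ge\operatorname{tr}\Big(B\int_{v_l}^1q\Big). \tag{8}$$

Take any sequence $\nu_d\le\alpha d$ of points of differentiability. By Lemma 3 and (T2), along a subsequence the overlaps converge to a path $p$, and $\gamma_1\wedge\gamma_2$ becomes a nondecreasing function of the same uniform variable $v$. By (T1b), the event in (8) becomes $\{v\ge v_l\}$. Hence $\int_{v_l}^1p\succeq\int_{v_l}^1q$ for $1\le l\le J$.

The same inequality holds at $v=1$, and at $v=0$ because $p\succeq0=q_0$. Between consecutive $v_l$, the map $v\mapsto\int_v^1p$ is concave and $v\mapsto\int_v^1q$ is affine. So it holds for every $v$. Lemmas 1 and 2 now give $\mathcal M'(\nu_d)\to V_U(p)\le V_U(q)$.

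The sequence was arbitrary, so $\mathcal M(\alpha d)\le d\,(S(q)+\alpha V_U(q))+o(d)$. Taking $A=0$ bounds the original free energy by the same quantity. Minimizing over $q$ proves the upper bound.

### A.4 Lower bound

Take $J=0$ and let $M_d=\max_\eta F_d(\alpha d,\eta)$. Choose a subsequence along which
$$M_d-M_{d-1}\le\liminf_{d'\to\infty}M_{d'}/d'+o(1).$$
Put $\nu=\alpha(d-1)$, and let $\eta$ maximize $F_{d-1}(\nu,\cdot)$. Then
$$M_d-M_{d-1}\ge\big[F_d(\nu+\alpha,\eta)-F_d(\nu,\eta)\big]+\big[F_d(\nu,\eta)-F_{d-1}(\nu,\eta)\big]. \tag{9}$$
Below, $Z$ and $\langle\cdot\rangle$ refer to the system $(d,\nu,\eta)$, and $Z^-$ to the system $(d-1,\nu,\eta)$. Their penalties differ by $o(1)$.

*Step 1: slicing.* Let $h^T/\sqrt d$ be the last row of $W$. The law $\Gamma_d$ of $h$ has covariance $I$ and tends to $\mathcal N(0,I)$. Given $h$, the other rows equal $W'(I-hh^T/d)^{1/2}$, with $W'$ a uniform frame in dimension $d-1$. Write $Z=\int Z(h)\,\Gamma_d(dh)$. We claim that, uniformly in $h$,
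$$\mathbb E\log Z(h)\ge\mathbb E\log Z^--C|h|^2-o(1). \tag{10}$$
Write $x_\mu=(x'_\mu,x_{\mu d})$. On the slice, the pre-activations are
$$(I-hh^T/d)^{1/2}W'^Tx'_\mu+x_{\mu d}\,h/\sqrt d .$$
There are three differences from $Z^-$.

- The covariance of the perturbation changes by at most $Cd^{-1/3}(1+|h|^2)$. By Gaussian interpolation, so does the free energy.
- The factor $(I-hh^T/d)^{1/2}$ changes the Hamiltonian by at most $\frac{|h|^2}d\sqrt K\,(\sum L(\omega_\mu)^2)^{1/2}\|X'\|_{\rm op}$, where $X'$ has rows $x_\mu'$. The mean of this bound is at most $C|h|^2$.
- Expand $U$ to second order in the shift $x_{\mu d}h/\sqrt d$, and apply Jensen's inequality under the unshifted Gibbs measure. The linear terms have mean zero, since that measure is independent of the $x_{\mu d}$. The remainders have total mean at most $C|h|^2$.

This proves (10). Jensen's inequality in $h$ now gives
$$F_d(\nu,\eta)\ge M_{d-1}-C\ge M_d-C\ge\max F_d(\nu,\cdot)-C .$$
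So Lemma 3 applies, and along a further subsequence the overlaps converge to a path $p$. By Lemma 1, the first bracket in (9) tends to $\alpha V_U(p)$.

*Step 2: pinning.* Fix $\delta\in(0,1)$. The measure $e^{U_\delta(h)}\Gamma_d(dh)$ has total mass tending to $(\delta/(1+\delta))^{K/2}$. After normalization, its second moment is at most $K\delta+o(1)$. Jensen's inequality under this measure, together with (10), gives
$$\mathbb E\log\big\langle e^{U_\delta(h)}\big\rangle\ge\frac K2\log\frac\delta{1+\delta}+\mathbb E\log Z^--\mathbb E\log Z-C\delta-o(1). \tag{11}$$

The law of the Gibbs measure is rotation invariant. On the left we may therefore replace $h$ by $\sqrt d\,W^Tx/|x|$, for an independent standard Gaussian $x$. Replacing this in turn by $W^Tx$ costs at most
$$\frac1{2\delta}\,\mathbb E\Big[\Big|\frac d{|x|^2}-1\Big|\,\big\langle|W^Tx|^2\big\rangle\Big]=o(1).$$
By Lemma 1, the left side of (11) tends to $V_{U_\delta}(p)$.

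For a step path, the recursion for $U_\delta$ is a sequence of Gaussian integrals. It gives $\Phi_l(h)=\text{const}-\frac12h^T(D_l+\delta I)^{-1}h$, and summing the constants yields
$$V_{U_\delta}(q)=\frac K2\log\frac\delta{1+\delta}-S\Big(\frac q{1+\delta}\Big).$$
Take step paths $p^j\to p$ in $L^1$. Combining (9), (11) and the Lipschitz bound of Lemma 2,
$$\liminf_d\frac{M_d}d\ge\lim_j\Big[\alpha V_U(p^j)+S\Big(\frac{p^j}{1+\delta}\Big)\Big]-C\delta\ge\mathcal P_\alpha(U)-C'\delta .$$
Letting $\delta\to0$ completes the proof of Theorem I. ∎

## B Proof of Theorem II

We prove parts 1 and 2 for the loss $\ell+\lambda\psi$, still written $\ell$, with $\lambda$ so small that $\beta/2\le\partial_f^2\ell\le2\beta$. In (2) we then have $t_\mu=-\partial_f\ell$. We work on the event that $\|X^\perp\|_{\rm op}\le C\sqrt d$ and the empirical second moments of $y$ and $z$ are at most $C$. Its probability tends to one.

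### B.1 Fixed width

Under the prior, $(w_1^\perp,\dots,w_N^\perp)=W\Sigma^{1/2}$, with $W$ a uniform frame independent of $\theta$. The Gaussian and Wishart densities show that $\theta$ satisfies a large deviation principle with speed $d$ and good rate function $I$. Thus $Z_N$ is the prior mean of $e^{d\Psi_d(\theta)}$, where
$$\Psi_d(\theta)=\frac1d\log\int\exp\Big(\sum_\mu U_\theta(\omega_\mu,W^Tx_\mu^\perp)\Big)dW .$$
The potential $U_\theta$ is admissible with $L=C(1+y^2)$. So $\Psi_d(\theta)\to\mathcal P_\alpha(U_\theta)$ by Theorem I.

On bounded sets, $U_\theta$ is Lipschitz in $(a,m,\Sigma^{1/2})$ with constant $C(1+|y|)(1+|z|+|h|)$. By Cauchy–Schwarz, the functions $\Psi_d$ are locally Lipschitz uniformly in $d$, so they converge locally uniformly. They are also bounded above. Varadhan's lemma gives the limit of $d^{-1}\log Z_N$. Applied to closed sets that avoid the maximizers, it gives the concentration of $\theta$.

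### B.2 Growing width

Since $\mathcal G(\rho^*)\le\mathcal G(\pi)$, we have $\mathrm{KL}(\rho^*\|\pi)\le Cd$. For any $\rho$, the Gibbs variational inequality gives
$$\int(a^2+|m|^2)\,d\rho\le\frac Cd\big(1+\mathrm{KL}(\rho\|\pi)\big). \tag{12}$$
Hence $\int a^2d\rho^*\le C$ and $\|f^*\|_\infty\le C$. For $\lambda=0$, these constants depend on $\alpha$ and $\beta$ only through $b$.

Write $f_\mu=f(x_\mu)$, and let $\ell_\mu$ be the loss of sample $\mu$. Put
$$B=\sum_\mu\big[\ell_\mu(f_\mu)-\ell_\mu(f^*_\mu)-\ell_\mu'(f_\mu^*)(f_\mu-f^*_\mu)\big].$$
This lies between $\frac\beta4\sum(f_\mu-f_\mu^*)^2$ and $\beta\sum(f_\mu-f_\mu^*)^2$. Substituting (2) into (1) gives the identity
$$Z_N=e^{-N\mathcal G(\rho^*)}\int e^{-NB}\,d(\rho^*)^{\otimes N}.$$
Under $(\rho^*)^{\otimes N}$, $f_\mu$ is an average of $N$ independent variables with mean $f_\mu^*$. So $B$ has mean at most $Cn/N$. By Jensen's inequality, simultaneously for all $N$,
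$$-\frac{\mathcal G(\rho^*)}d-\frac CN\le\frac{\log Z_N}{Nd}\le-\frac{\mathcal G(\rho^*)}d .$$
Together with part 1, this proves part 2.

We record two consequences for $\lambda=0$. Tilting by $e^{-NB}$ can only lower the mean of $B$, so the posterior satisfies
$$\Big\langle\frac1n\sum_\mu(f_\mu-f_\mu^*)^2\Big\rangle\le\frac CN. \tag{13}$$
Also, $Z_N\ge e^{-CNd}$ and the likelihood is at most one. The Gaussian tail of the prior then shows that $\frac1N\sum a_i^2\le C$, and hence $\|f\|_\infty\le C$, with posterior probability tending to one.

### B.3 Zero temperature

At the parameters $(\beta/T,T\sigma_a^2,T\sigma_w^2)$, the posterior density is proportional to $e^{-Nd\mathcal L/T}$. Let $\mathcal L^*\le C$ be the minimum of $\mathcal L$, and let $T<1$.

We have $\mathcal L\ge(1-T)\mathcal L^*+T\cdot(\text{weight decay term})$. Integrating gives
$$Z_N\le e^{-(1-T)Nd\mathcal L^*/T}\,T^{-N(d+k+1)/2}.$$

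For a lower bound, use the prior translated to a minimizer as a trial measure. Its relative entropy is $Nd/T$ times the weight decay term of the minimizer. Under it, the outputs on the training set move by at most $CT$ in mean square. The Gibbs variational inequality gives $\frac T{Nd}\log Z_N\ge-\mathcal L^*-C\sqrt T$.

Thus $|\mathcal L^*+\frac T{Nd}\log Z_N|\le C\sqrt T$, uniformly in $N$ and $d$. Part 3 follows from parts 1 and 2. ∎

## C Proof of Theorem III

### C.1 The training set

Let $\Lambda_d$ be the empirical law of $(z_\mu,y_\mu,f^*(x_\mu))$. Let $\mathcal G^*(\lambda)$ be the minimum of $\mathcal G$ for the loss $\ell+\lambda\psi$. At $\lambda=0$, optimality gives
$$\mathcal G(\rho)\ge\mathcal G^*(0)+\frac\beta2\sum_\mu\big(f_\rho(x_\mu)-f^*(x_\mu)\big)^2 .$$
Since $\psi$ is Lipschitz, it follows that
$$-C\lambda^2n\le\mathcal G^*(\lambda)-\mathcal G^*(0)-\lambda n\int\psi\,d\Lambda_d\le0. \tag{14}$$
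Divide by $d$, use Appendix B, and let $\lambda\to0$ from both sides. This shows that $\mathcal F_\infty'(0)$ exists and that $\int\psi\,d\Lambda_d\to-\mathcal F'_\infty(0)/\alpha$.

Since $f^*$ is bounded, the $\Lambda_d$ are tight, and they converge to a probability measure $\Lambda$. The training error converges as well. By (13), both statements also hold for posterior samples.

### C.2 Adding one sample

Add a fresh sample $(x_0,y_0)$. Let $\rho^+,f^+$ be the new equilibrium, and put $\Delta_\mu=f^+(x_\mu)-f^*(x_\mu)$. From (2),
$$\mathrm{KL}(\rho^+\|\rho^*)+\mathrm{KL}(\rho^*\|\rho^+)+\beta\sum_{\mu\ge1}\Delta_\mu^2=\beta\big(y_0-f^+(x_0)\big)\Delta_0 .$$
The squared Hellinger distance is at most the relative entropy. So Cauchy–Schwarz and (12) give $\Delta_0^2\le C\,\mathrm{KL}(\rho^+\|\rho^*)$. Therefore, with probability tending to one,
$$y_0-f^*(x_0)=(1+\chi)\big(y_0-f^+(x_0)\big)\ \text{ with }0\le\chi\le C\beta,\qquad\sum_{\mu\ge1}\Delta_\mu^2\le C(1+y_0^2). \tag{15}$$

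### C.3 The test error

Let $\tau>0$. By exchangeability, $(z_0,y_0,f^+(x_0))$ converges in law to $\Lambda$. The variable $y_0-f^*(x_0)$ has a bounded density, so (15) implies $\Lambda(y=f)=0$.

For bounded continuous $\varphi$, let
$$Q_d=\mathbb E\big[\varphi(z_0,y_0)\mathbf 1\{f^*(x_0)<y_0\}\ \big|\ \text{training set}\big],\qquad Q=\int\varphi\,\mathbf 1\{f<y\}\,d\Lambda .$$
The two residuals in (15) have the same sign, so $\mathbb EQ_d\to Q$.

To compute $\mathbb EQ_d^2$, take two fresh samples and add each one separately to the training set. By the last bound in (15) and exchangeability, adding the other sample as well changes each fitted value by $o(1)$ in probability. In the system with $n+2$ samples, the two triples are asymptotically independent with law $\Lambda$, by C.1. Hence $\mathbb EQ_d^2\to Q^2$, and $Q_d\to Q$ in probability.

Let $(z,F)$ have any subsequential limit of the test law of $(z,f^*(x))$, and let $y=g(z)+\tau\varepsilon$ with independent noise. Then
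$$\mathbb E\,\varphi(z,y)\mathbf 1\{F<y\}=\int\varphi\,\mathbf 1\{f<y\}\,d\Lambda. \tag{16}$$
Since $p_\tau>0$ everywhere, (16) determines the conditional distribution function of $F$ given $z$. So the test law converges. The test error converges too, because $f^*$ is bounded. Formula (5) follows from (16) and the identity
$$(g-F)^2=2\int|y-g|\,\mathbf 1\{(y-g)(y-F)<0\}\,dy .$$

Now let $f$ be a posterior sample with $N\to\infty$, and fix $\delta>0$. Let $E$ be the event $|f(x_0)-y_0|\le\delta$, and let $P$ be its probability given all $n+1$ samples. Then $\mathbb P(E,\ P<e^{-\sqrt N})\le e^{-\sqrt N}$.

If $P\ge e^{-\sqrt N}$, the posterior for $n+1$ samples gives mass at most $e^{\sqrt N-3\beta N\delta^2/2}$ to $\{|f(x_0)-y_0|>2\delta\}$. By (13) and exchangeability, that posterior also concentrates $f(x_0)$ at $f^+(x_0)$. Thus on $E$, outside an event of vanishing probability, $|y_0-f^+(x_0)|\le3\delta$. By (15), this gives $|f(x_0)-f^*(x_0)|\le C\delta$.

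Given $f$, $x_0$ and the training set, $E$ has probability bounded away from zero whenever $|f(x_0)-g(z_0)|$ is bounded. That variable is tight, so $\mathbb P(|f(x_0)-f^*(x_0)|>C\delta)\to0$. Both functions are bounded with probability tending to one, so their test errors have the same limit.

### C.4 Continuity

We have $|V_U|\le\mathbb EL$ and $|V_U-V_{U'}|\le\mathbb E\sup_h|U-U'|$. Also, the maximizers in (4) stay in a compact set when the parameters do. So each $\mathcal F_N(\lambda)$ is continuous in $(\alpha,\beta,\sigma_a,\sigma_w)$, and so is the locally uniform limit $\mathcal F_\infty(\lambda)$.

By (14), $\Lambda$ is weakly continuous. By (16) and $\Lambda(y=f)=0$, so is the test law when $\tau>0$. Predictions are locally uniformly bounded, so the errors are continuous. ∎

## D Proofs of Theorems IV and V

### D.1 The single neuron action

Write $\|\cdot\|_n^2$ for the mean square over the training set. For $r(z,y)\in L^2$, expanding the square gives
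$$\frac{\mathcal G(\rho^*)}d=\frac b2\|y-r-f^*\|_n^2+b\,\mathbb E\Big[ry-\frac{r^2}2\Big]+\mathcal R_r(\rho^*)+o(1), \tag{17}$$
where
$$\mathcal R_r(\rho)=\frac1d\Big[\mathrm{KL}(\rho\|\pi)-\beta\sum_\mu r_\mu f_\rho(x_\mu)\Big].$$
By the Gibbs variational principle, Theorem I with $K=1$, and the argument of B.1,
$$\min_\rho\mathcal R_r=-\frac1d\log\int e^{\beta a\sum_\mu r_\mu\phi(w\cdot x_\mu)}d\pi\longrightarrow\min_\theta\mathcal A_r .$$
The exponent is at most $C|a|d$, so large $|a|$ do not contribute. In the same way, measures supported on a closed set of $\theta$ have $\mathcal R_r$ at least the minimum of $\mathcal A_r$ on that set, up to $o(1)$.

Jensen's inequality in Theorem I gives $\mathcal P_\alpha(U)\ge\alpha\mathbb EU(\omega,\xi)$. The path $q=0$ gives $\mathcal P_\alpha(U)\le\alpha\mathbb E_\omega\log\mathbb E_\xi e^U$. With Hoeffding's lemma, these yield
$$-\frac{b^2a^2\|\phi\|_\infty^2\,\mathbb Er^2}{2\alpha}\le\mathcal A_r(\theta)-\big(I(\theta)-b\,\mathbb E[r\phi_\theta]\big)\le0. \tag{18}$$

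### D.2 Proof of Theorem IV

The function $I$ has compact sublevel sets and grows like $a^2$, so $\mathcal E$ has a minimizer $p^*$. Strict convexity of the square makes $f_{\rm EK}$ unique.

For finitely supported $p$, take as a trial measure the corresponding mixture of priors conditioned on small neighborhoods of its atoms. Relative entropy is convex, and $|x^\perp_\mu|^2/d\to1$. Shrinking the neighborhoods gives $-\mathcal F_\infty\le\mathcal E(p)$. By approximation, $-\mathcal F_\infty\le\min\mathcal E$.

Now take $r=y-f_{\rm EK}$. Optimality of $p^*$ says that $I-b\,\mathbb E[r\phi_\theta]$ attains its minimum $c_0$ almost everywhere under $p^*$. Hence $\min\mathcal E=b\,\mathbb E[ry-r^2/2]+c_0$. For large $\alpha$, the lower bound for $\mathcal A_r$ in (18) is minimized at bounded $a$, so $\min\mathcal A_r\ge c_0-C/\alpha$. Then (17) gives
$$\frac b2\|f^*-f_{\rm EK}\|_n^2+\min\mathcal E-\frac C\alpha-o(1)\le-\mathcal F_\infty\le\min\mathcal E .$$
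This proves the free energy bound, and the prediction bound on the training set.

By exchangeability the prediction bound holds for $f^+(x_0)$. By (15), with $\beta=b/\alpha$, it holds for $f^*(x_0)$. We may take expectations because (12) gives $\|f^*\|^2_\infty\le C(1+\|y\|_n^2)$ on every training set.

Finally let $\phi=\mathrm{erf}$ and $k=1$. For $m^2+s^2=1$, the $j$-th Hermite coefficient of $\phi_\theta$ is $am^j$ times that of erf, which is nonzero for every odd $j$. So the $\phi_\theta$ span a dense subspace of the odd functions. Comparing $\mathcal E(p^*)$ with its value at a fixed approximation of $g$ shows that $f_{\rm EK}\to g$ in $L^2$ as $b\to\infty$. Choose $b$ large, and then $\alpha$ large. ∎

### D.3 Proof of Theorem V

Here $\mathbb Ey^2=6+\tau^2$. Three integrations by parts give
$$\mathbb E[y\phi_\theta]=a\,c(m,s),\qquad c(m,s)=-\frac{4m^3}{\sqrt\pi\,(1+2m^2+2s^2)^{3/2}} .$$
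Choose $u_1$ with $u_{\rm EK}<u_1<\alpha/\mathbb Ey^2$. For $u\le u_1$, minimizing (18) over $a$ gives
$$\frac{m^2}{2\sigma_w^2}-\frac{u\,c^2}{2(1-u\,\mathbb Ey^2/\alpha)}\le\min_a\mathcal A_y\le I(0,m,s)-\frac{u\,c^2}2 .$$
The right side shows that $u_c\le u_{\rm EK}$. Since $c^2\le C\min(m^6,1)$, the left side shows that $u_c>0$. It also gives $m_0>0$ such that
$$\mathcal A_y(\theta)\ge0\quad\text{whenever }|m|\le m_0\text{ and }u\le u_1. \tag{19}$$

Let $\Delta(u)=-\min\mathcal A_y$. Since $\mathcal A_y(0,0,\sigma_w)=0$, we have $\Delta\ge0$. It is nondecreasing in $u$ and convex in $1/u$, hence continuous. It therefore vanishes exactly for $u\le u_c$.

Put $\mathcal F^0=-\frac b2\mathbb Ey^2$, which is the limit of $-\mathcal G(\pi)/d$. From (17) with $r=y$, and $\mathcal G(\rho^*)\le\mathcal G(\pi)$, we get $\frac b2\|f^*\|_n^2\le\Delta+o(1)$. The same comparison gives $\mathrm{KL}(\rho^*\|\pi)\le\beta\sum y_\mu f^*(x_\mu)$. By Cauchy–Schwarz and (12),
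$$\int(a^2+m^2)\,d\rho^*\le C\sqrt\Delta+o(1).$$
This proves part 1. With Markov's inequality, it also gives the upper bound in part 2.

*The lower bound in part 2.* Let $\rho_y$ minimize $\mathcal R_y$. Its output is bounded, because the conditional mean of $a$ given $w$ is bounded. The trial measure $(1-\kappa)\pi+\kappa\rho_y$ gives
$$\mathcal F_\infty\ge\mathcal F^0+\kappa\Delta-C\kappa^2 .$$
So $\mathcal F_\infty>\mathcal F^0$ for $u>u_c$.

Now split $\rho^*$ according to whether $|m|>m_0$. Its relative entropy is at least the weighted sum of those of the two conditional measures, minus $\log2$. By (19),
$$\mathcal R_y(\rho^*)\ge-\Delta\,\rho^*(|m|>m_0)-o(1).$$
Then (17) gives $\rho^*(|m|>m_0)\ge(\mathcal F_\infty-\mathcal F^0)/\Delta-o(1)$, as required.

*Part 3.* Taking $a=0$, $m=0$ and $\Sigma=\sigma_w^2I$ in (4) shows that $\mathcal F_N\ge\mathcal F^0$. Also, $\mathcal F_N$ is nondecreasing in $u$. Define $u_{c,N}=\sup\{u:\mathcal F_N=\mathcal F^0\}$. For $u\le u_c$, (17) gives $\mathcal F_\infty=\mathcal F^0$. Theorem II(2) then gives $u_{c,N}\ge u_c$ and $u_{c,N}\to u_c$.

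Let $u<u_{c,N}$. Every maximizer has $a=0$, since otherwise a small increase of $u$ would raise $\mathcal F_N$. When $a=0$ the potential does not depend on $m$, so $m=0$ too. Theorem II(1) gives the claim below the threshold.

Let $u_{c,N}<u<u_1$. The bound $(y-f)^2\ge y^2-2yf$ makes the integral in (1) factorize over neurons. By (19), the event that all $|m_i|\le m_0$ contributes at most $e^{Nd\mathcal F^0+o(d)}$ to $Z_N$. This is negligible, because $\mathcal F_N>\mathcal F^0$.

The complementary event has prior probability at most $e^{-dm_0^2/(2\sigma_w^2)+o(d)}$. Consider its part on which the training error exceeds $\mathbb Ey^2-m_0^2/(2bN\sigma_w^2)$. This part contributes at most
$$\exp\Big(Nd\mathcal F^0-\frac{d\,m_0^2}{4\sigma_w^2}+o(d)\Big)$$
to $Z_N$, which is also negligible. ∎
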